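\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\kprop}[1]{\kappa_{#1}^{\mathrm{prop}}}
\newcommand{\kef}[1]{\kappa_{#1}^{\mathrm{ef}}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Coin}{\operatorname{Coin}}

\title{Almost Linear Cut Complexity of Equal-Length Envy-Free Cake Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dividing the cake $[0,1]$ among $n$ agents with additive nonatomic valuations so that all bundles have the same length.
Kawase, Roy, and Sanpui proved that a proportional division of this kind takes exactly $2n-2$ cuts in the worst case.
For envy-freeness, their bound for general $n$ is $O(n^{1.525})$, where the exponent comes from gaps between primes.
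We prove that, for every $n$, the whole cake has an exactly envy-free division into bundles of length $1/n$ with at most $n\cdot 2^{O(\sqrt{\log n})}$ cuts.
Thus proportionality can be strengthened to envy-freeness at the cost of a factor $n^{o(1)}$, and the exponent $1$ is optimal.
The theorem is unconditional.
It remains true for signed valuations and with any nonatomic probability measure in place of length.
The proof uses equivariant topology only to prepare the cake, and obtains the allocation from Kakutani's theorem and an expansion argument.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Cake cutting models the division of a resource whose parts are valued differently by different agents.
Often the shares must also be equal by an objective standard, such as duration, area, or market price.
If the resource is the interval $[0,1]$ and the standard is length, each of the $n$ agents must get a bundle of length $1/n$.
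Fair allocations of this kind always exist, but the bundles cannot always be intervals.
The question is how many cuts they need.

Kawase, Roy, and Sanpui~\cite{KRS} answered this question for proportionality, where every agent must value her own bundle at $1/n$ or more.
The worst-case number of cuts is $\kprop{n}=2n-2$.
Since this number is exact, the natural way to strengthen their theorem is to ask for more fairness.
An allocation is envy-free if no agent prefers another agent's bundle to her own, and this implies proportionality.
Write $\kef{n}$ for the worst-case number of cuts needed for an equal-length envy-free allocation.

The known bounds on $\kef{n}$ depend on the arithmetic of $n$.
It is shown in~\cite{KRS} that $\kef{n}=2n-2$ for prime powers, and that $\kef{n}\le 3nt+2n$ whenever $t\ge0$ and $n-t$ is a prime power.
With the prime-gap theorem of Baker, Harman, and Pintz~\cite{BHP}, this gives $O(n^{1.525})$ in general.
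The bound obtained in this way from the Riemann hypothesis is $O(n^{3/2}\log n)$.

\subsection{Our Results}\label{sec:our-results}

We determine the exponent of $\kef{n}$.
There is an absolute constant $c$ such that
\[
  2n-2\;\le\;\kef{n}\;\le\; n\cdot 2^{c\sqrt{\log_2 n}}
  \qquad\text{for every } n\ge2.
\]
The lower bound is from~\cite{KRS}, and the upper bound is our main result (Theorem~\ref{thm:main}).
It holds for all finite nonatomic signed measures, so the cake may contain both goods and chores.
Length may be replaced by any nonatomic probability measure.
The constant $c$ is large, and the result concerns existence only.

The proof has four parts.
First, we cut the cake into a prime number $Q=n^{1+o(1)}$ of \emph{items}, balanced so that every agent has many items of her own and no item is very bad for many agents (Lemma~\ref{lem:items}).
The prime is needed only up to a factor of two.
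Second, we arrange the agents along a bounded number of walks so that consecutive agents share many \emph{coins}, which are small sets that both find valuable (Lemma~\ref{lem:classes}).
Third, we construct a continuous family of partitions into \emph{lots}, whose number is a multiple of $n$.
Each lot has a \emph{level}.
When the lots have equal lengths, each lot is preferred by certain agents, its \emph{fans}, to every lot whose level is smaller by a large constant factor (Lemma~\ref{lem:comparison}).
Finally, we take a fixed point at which underdemanded lots have the highest level and overdemanded lots have the lowest.
An expansion argument (Lemma~\ref{lem:threshold}) shows that neither kind can occur.
The estimates serve only to exclude these two cases, so the resulting allocation is exactly envy-free.

\subsection{Related Work}\label{sec:related-work}

The closest work is~\cite{KRS}.
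Its bound $3nt+2n$ is better than ours when $n$ lies just above a prime power.
Under a Cram\'er-type conjecture on prime gaps, it would give $O(n\log^2 n)$ for all $n$.
The envy-free problem was posed by Barman, Ebadian, Latifian, and Shah~\cite{BELS} for a general market valuation.
They gave a quadratic upper bound and asked whether $O(n)$ cuts suffice.
Our bound is within a factor $n^{o(1)}$ of linear, but their question remains open.

Prime powers enter through equivariant topology.
The bound $2n-2$ for prime powers rests on the envy-free necklace-splitting theorem of Joji\'c, Panina, and \v{Z}ivaljevi\'c~\cite{JPZ}.
Sober\'on and Yu~\cite{SY} proved related results for convex partitions, again with envy-freeness for prime powers and proportionality for all $n$.
For general preferences, Avvakumov and Karasev~\cite{AK} showed that the prime-power restriction can be necessary for envy-free division of a segment.
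Our proof uses additivity throughout.

Several tools are borrowed.
The configuration space in Section~\ref{sec:items} is the usual one for necklace splitting~\cite{Alon,Matousek}.
Equalizing fractional demands and then rounding them goes back to Gale~\cite{Gale}, and Lemma~\ref{lem:items} follows the way this is done in~\cite{KRS}.
The final fixed point is modeled on the excess-demand argument for market equilibria~\cite{AD}.
The counting in Lemma~\ref{lem:threshold} is in the spirit of region growing~\cite{LR}.

\section{Preliminaries}\label{sec:preliminaries}

Agent $i\in\{1,\dots,n\}$ has a valuation $v_i$, which is a finite nonatomic signed Borel measure on $[0,1]$.
The numbers $\kprop{n}$ and $\kef{n}$ refer to the special case of probability measures.
Length is denoted by $\lambda$.
An allocation is a partition $(A_1,\dots,A_n)$ of $[0,1]$.
It is \emph{envy-free} if $v_i(A_i)\ge v_i(A_k)$ for all $i,k$, and \emph{equal-length} if $\lambda(A_i)=1/n$ for all $i$.
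It uses at most $q$ cuts if some $q$ points divide $[0,1]$ into intervals that each lie in one bundle.
We identify sets that differ in finitely many points.

It is enough to treat very regular valuations, provided that the bound does not depend on them.

\begin{lemma}\label{lem:reduction}
Fix $n$ and $q$.
Suppose that an equal-length envy-free allocation with at most $q$ cuts exists whenever every $v_i$ has a nonconstant polynomial density.
Then, for all valuations and every nonatomic probability measure $\mu$, there is an envy-free allocation with at most $q$ cuts and $\mu(A_i)=1/n$ for all $i$.
\end{lemma}

\begin{proof}
The set of nonatomic instances $(v_1,\dots,v_n,\mu)$ with such an allocation is closed under uniform convergence of the distribution functions.
Indeed, describe each allocation by $q$ ordered, possibly coincident, points and a labeling of the $q+1$ intervals.
Along a subsequence, the labeling is constant and the points converge.
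All values then converge, because the limiting distribution functions are continuous.

Every continuous function vanishing at $0$ is a uniform limit of polynomials of degree at least two that vanish at $0$.
This settles the case $\mu=\lambda$.
A change of variable settles the case in which $\mu$ has a strictly increasing distribution function.
A general $\mu$ is the limit of $(1-\varepsilon)\mu+\varepsilon\lambda$.
\end{proof}

From now until the proof of Theorem~\ref{thm:main}, every $v_i$ has a nonconstant polynomial density.

We use Hall's theorem in the following form.
If a nonnegative matrix has row sums at least an integer $k$ and column sums at most $1$, then the rows can be given pairwise disjoint sets of $k$ columns from their supports.
We write $z_+=\max\{z,0\}$ and $\clip(z)=\min\{z_+,1\}$.

\paragraph{Parameters.}
Let $\gamma$ be a positive integer, to be fixed as an absolute constant in Section~\ref{sec:threshold}.
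Put $\omega=\lceil\sqrt{\log_2 n}\,\rceil$ and $R=2^{\gamma\omega}$, and define
\begin{gather*}
  r=R^2,\qquad m=rn,\qquad \beta=R^{-5},\qquad X=R^{19},\qquad \Delta=\beta X=R^{14},\\
  D=rRX=R^{22},\qquad P=mR^{21},\qquad \Lambda=10^7.
\end{gather*}
By Bertrand's postulate, there is a prime $Q$ such that $K\coloneqq Q/m$ lies in $[R^{27},2R^{27}]$.
There will be $Q$ items and $m$ lots, with $r$ lots for each agent.
Levels will range over $[X,RX]$.

We assume that $n$ is sufficiently large in terms of $\gamma$.
Note that $R=n^{o(1)}$, $\log Q=o(R)$, and $P/Q\le R^{-6}$.
All asymptotic estimates are uniform in the valuations.
The constants in $O(\cdot)$ are absolute and, in particular, do not depend on $\gamma$.

\section{Balanced Items}\label{sec:items}

\subsection{Configuration Space and Equalization}

A \emph{configuration} $\xi$ divides $[0,1]$ into $3Q-2$ consecutive, possibly degenerate, intervals and gives each nondegenerate interval a label in $\{1,\dots,Q\}$.
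Let $V_a(\xi)$ be the union of the intervals labeled $a$.
The space $\mathcal C$ of configurations is the join of $3Q-2$ copies of a $Q$-point set.
It is compact, permutations of the labels act on it, and the indicator of $V_a(\xi)$ depends continuously on $\xi$ in $L^1$.

\begin{theorem}[Dold~\cite{Dold}; see \cite{Matousek}, Chapter~6]\label{thm:dold}
Let $Q$ be prime.
Suppose that $\Phi_1,\dots,\Phi_Q\colon\mathcal C\to\mathbb R^3$ are continuous and satisfy $\Phi_{\sigma(a)}(\sigma\cdot\xi)=\Phi_a(\xi)$ for every permutation $\sigma$.
Then $\Phi_1(\xi)=\dots=\Phi_Q(\xi)$ for some $\xi$.
\end{theorem}

Otherwise, subtracting the average and normalizing would give a $\mathbb Z_Q$-equivariant map from the $(3Q-4)$-connected space $\mathcal C$ to a $(3Q-4)$-dimensional sphere with a free action.
Dold's theorem states that no such map exists.

\subsection{Items and Normalized Valuations}

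A \emph{slice} of a set is its intersection with an interval.

\begin{lemma}\label{lem:items}
With at most $3Q-3$ cuts, the cake can be partitioned into \emph{items} $V_1,\dots,V_Q$ of length $1/Q$ such that, for suitable $b_i\in\mathbb R$ and $M_i>0$, the signed measures $u_i=(v_i-b_i\lambda)/M_i$ have the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $u_i(S)\le1$ for every agent $i$ and every slice $S$ of an item.
\item For every $i$, the $Q-P$ largest of the numbers $u_i(V_a)$ sum to zero.
\item There are disjoint sets $O_1,\dots,O_n$ of $\lfloor Q/n\rfloor$ items each, such that every item $a\in O_i$ has a slice $S_a$ with $u_i(S_a)\ge1/2$.
\item For every item $a$, at most $n/100$ agents have $u_i(V_a)<-200$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a configuration $\xi$, let $b_i$ be $Q$ times the average of the $Q-P$ largest numbers $v_i(V_a)$.
Let $g_{ia}\ge0$ be the maximum of $v_i-b_i\lambda$ over the slices of $V_a$, and put $M_i=\max_a g_{ia}$.
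These quantities are continuous in $\xi$ because the densities are bounded.

Consider the nonempty compact set of configurations in which all $V_a$ have length $1/Q$.
There, the $Q-P$ largest numbers $(v_i-b_i\lambda)(V_a)$ sum to zero, so one of them is nonnegative.
The density of $v_i-b_i\lambda$ is a nonzero polynomial, so it is positive on a subinterval of that item.
Hence $M_i>0$, and by compactness $M_i\ge\eta$ on this set for some $\eta>0$ and all $i$.

On all of $\mathcal C$, define
\[
  u_i=\frac{v_i-b_i\lambda}{\max\{M_i,\eta\}},\qquad
  p_{ia}=\frac{(g_{ia}-M_i+\eta/2)_+}{\sum_{a'}(g_{ia'}-M_i+\eta/2)_+},\qquad
  h_{ia}=\clip\bigl(-u_i(V_a)-199\bigr).
\]
Apply Theorem~\ref{thm:dold} to $\Phi_a=\bigl(\lambda(V_a),\sum_ip_{ia},\sum_ih_{ia}\bigr)$.
In the resulting configuration all lengths equal $1/Q$.
Thus $M_i\ge\eta$, and (a) and (b) hold.

The matrix $(p_{ia})$ has row sums $1$ and column sums $n/Q$.
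Moreover, $p_{ia}>0$ implies $g_{ia}>M_i/2$.
Hall's theorem applied to $(Qp_{ia}/n)$ gives (c).

By (a) and (b), at most $Q/200$ of the $Q-P$ best items of agent $i$ have value below $-199$.
Hence $\sum_ah_{ia}\le Q/200+P\le Q/100$.
The sums $\sum_ih_{ia}$ are all equal, so each is at most $n/100$.
This gives (d).
\end{proof}

We fix these items and measure all values by the $u_i$.
Among sets of equal length, $u_i$ and $v_i$ express the same preferences.
Item $a$ is \emph{safe} for agent $i$ if $u_i(V_a)\ge-200$.

Call a set \emph{simple} if it is a union of at most two slices of one item.
The difference of two nested simple sets consists of at most four slices.
Therefore (a) gives
\begin{equation}\label{eq:simple}
  u_i(S')-4\le u_i(S)\le 2\qquad\text{for all simple sets } S\subseteq S'.
\end{equation}
There is no absolute lower bound on the value of an item, and the construction in Section~\ref{sec:family} has to allow for this.

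\section{Classes and Coins}\label{sec:coins}

Two agents may have opposite preferences, so we cannot expect a set that all agents find valuable.
We show instead that a bounded number of walks cover the agents, with consecutive agents agreeing on many small sets.

\begin{definition}
A \emph{coin} for agents $i$ and $k$ is a union of at most $\Lambda$ slices of distinct items that has value at least $1$ under both $u_i$ and $u_k$.
\end{definition}

A \emph{walk} is a sequence of agents $i_0,\dots,i_E$.
Its \emph{steps} are the $E$ pairs of consecutive entries.
Repeated pairs count as different steps, and the two endpoints of a step may coincide.

\begin{lemma}\label{lem:classes}
The agents can be partitioned into $s\le4\Lambda$ \emph{classes} with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Each class $C$ has a walk that visits exactly the agents of $C$ and has $E_C$ steps, where $|C|\le E_C\le2|C|$.
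\item Every agent is an endpoint of at most $12$ steps.
\item Every step can be given $D$ coins for its endpoints so that no item is used by two coins.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon=1/\Lambda$.
Choose $S_a$ arbitrarily for items outside $\bigcup_iO_i$.
Each item consists of three \emph{basic} slices: $S_a$ and the possibly empty parts to its left and right.
An agent \emph{likes} a basic slice if she values it at least $\varepsilon$.
She is \emph{broad} if she likes at least $\varepsilon Q$ basic slices, and \emph{narrow} otherwise.

\emph{Broad agents.}
Join two broad agents if they like at least $\varepsilon^2Q/10$ basic slices in common.
Any $\Lambda$ of these slices from distinct items form a coin for them.
There are no $4\Lambda$ pairwise nonadjacent broad agents, since together they would like at least
$4Q-\binom{4\Lambda}{2}\varepsilon^2Q/10>3Q$ basic slices.
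Partition the broad agents into as few paths as possible.
End vertices of different paths are nonadjacent, so there are fewer than $4\Lambda$ paths.

\emph{Narrow agents.}
Let $i$ be narrow.
Call an agent $h\ne i$ a \emph{hub} for $i$ if at least half of the items in $O_i$ are safe for $h$, and at least half of the items $a\in O_h$ satisfy $u_i(S_a)\ge-1/2000$.
Take the slices $S_a$ of $4$ such items in $O_i$ and of $2000$ such items in $O_h$.
Their union is worth at least $2-1$ to $i$, and at least $1000-4\cdot204$ to $h$ by~\eqref{eq:simple}.
It is therefore a coin.

Most agents are hubs for $i$.
By Lemma~\ref{lem:items}(d), at most $n/50$ agents violate the first condition.
For the second, note that $\sum_a u_i(V_a)_+\le\varepsilon Q+3\varepsilon Q$ because $i$ is narrow.
By Lemma~\ref{lem:items}(b), at most $P+16000\varepsilon Q$ items have $u_i(V_a)<-1/4000$.
Every other item with no basic slice liked by $i$ satisfies $u_i(S_a)\ge-1/4000-2\varepsilon\ge-1/2000$.
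This leaves at most $P+16001\varepsilon Q\le Q/200$ exceptions.
Since $|O_h|\ge Q/(2n)$, at most $n/50$ agents violate the second condition.
Thus $i$ has at least $0.96n-1$ hubs, and any two narrow agents have more than $n/2$ hubs in common.

List the narrow agents in any order, and join each two consecutive ones through a common hub.
Fewer than $n$ hubs are chosen, so we can choose them greedily without using any agent more than twice.

\emph{The walks.}
The edges just added and the paths of broad agents form a graph of maximum degree at most $6$ with at most $4\Lambda$ components.
These components are the classes.
In a class with at least two agents, walk around a spanning tree, traversing each edge twice.
A singleton class $\{i\}$ has the walk $i,i$, and any two slices $S_a$ with $a\in O_i$ form a coin for this step.
This proves (a) and (b).

\emph{The coins.}
First serve the steps between a narrow agent and her hub, and the steps of singleton classes.
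They draw at most $12\Lambda D$ items from each $O_i$, whereas $|O_i|\ge R^{29}$.
Hence their coins can be chosen greedily.
Then serve the steps along the paths of broad agents.
Each has at least $\varepsilon^2Q/30$ suitable items, and all coins together use at most $2n\Lambda D=o(Q)$ items.
So the greedy choice succeeds again.
\end{proof}

Number all steps $1,\dots,E$, where $n\le E\le2n$, and number the coins of each step $1,\dots,D$.
An item used by a coin is a \emph{coin item}.
The number of coin items is at most
\begin{equation}\label{eq:coin-items}
  2n\Lambda D=2\Lambda mRX<P/2.
\end{equation}

We will also need to send unwanted items to places where they do little harm.

\begin{lemma}\label{lem:address}
Every pair $(e,a)$ of a step and an item can be assigned a step $\sigma(e,a)$ such that $a$ is safe for both endpoints of $\sigma(e,a)$.
Moreover, for each step $e^*$, only $O(\log Q)$ steps $e$ satisfy $\sigma(e,a)=e^*$ for some $a$.
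\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:items}(d) and~\ref{lem:classes}(b), each item is safe for both endpoints of all but at most $12n/100\le E/2$ steps.
Choose $L=\lceil2\log_2Q\rceil$ independent uniform residues $z_1,\dots,z_L$ modulo $E$.
For fixed $(e,a)$, none of the steps $e+z_l$ is suitable with probability at most $Q^{-2}$.
There are fewer than $Q^2$ pairs, so some choice works for all of them.
Let $\sigma(e,a)$ be a suitable step of the form $e+z_l$.
\end{proof}

\section{A Continuous Family of Partitions}\label{sec:family}

Most of each lot will be a block of items in a random order, so that different lots look similar to every agent.
A lot of level $x$ is then improved for its fans in two ways.
It receives about $x$ of their coins, and it sends away on the order of $\beta x$ of the items they like least.
The second improvement is needed when the random fluctuations are dominated by a few very bad items.

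\subsection{Remainders and the Order of the Items}

For a finite union of intervals $S$ and $0\le\alpha\le\alpha'\le1$, let $S[\alpha,\alpha']$ be the slice of $S$ that begins after a fraction $\alpha$ of its length and ends after a fraction $\alpha'$.
Identify the $k$th coin of a step $e$ with $[k-1,k]$.
The subinterval $[k-1+\alpha,k-1+\alpha']$ represents the union of the sets $S[\alpha,\alpha']$ over the slices $S$ of that coin.
In this way, every interval $J\subseteq[0,D]$ represents a part $\Coin_e(J)$ of the cake.

For a vector $d=(d_C)\in[0,D]^s$, remove $\Coin_e([0,d_C])$ from the cake for every class $C$ and every step $e$ of $C$.
What is left of item $a$ is its \emph{remainder} $V_a^d$.
It is a simple set, and it shrinks as $d$ grows.

For an agent $i$ and an integer vector $\delta\in\{0,\dots,D\}^s$, rank the items by increasing $u_i(V_a^\delta)$, breaking ties arbitrarily.
Let $\rho_{i\delta}(a)\in\{1,\dots,Q\}$ be the rank of $a$.
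For an integer $1\le p\le P/2$, let $-t$ be the value of the remainder of rank $p$, and put
\[
  z_a=\max\{u_i(V_a^\delta),-t\}.
\]
We call $(t,z)$ the \emph{truncation} for $(i,\delta,p)$.
A bar over a vector indexed by the items denotes its average.

\begin{lemma}\label{lem:truncation}
Every truncation satisfies $t\ge0$, $-t\le z_a\le2$ for all $a$, and $|\bar z|\le2(t+2)R^{-6}$.
\end{lemma}

\begin{proof}
Let $U$ consist of the $Q-P$ items with the largest values $u_i(V_a)$.
By~\eqref{eq:coin-items}, fewer than $P$ items are coin items or have rank at most $p$.
Every other item satisfies $z_a=u_i(V_a)\ge-t$.
At least one such item lies outside $U$, so $-t\le u_i(V_a)\le1$ for all $a\in U$.
These values sum to zero, which gives $t\ge0$, and then $z_a\le2$ by~\eqref{eq:simple}.
Finally, compare $\sum_az_a$ with $\sum_{a\in U}u_i(V_a)=0$.
Fewer than $P$ items in $U$ and the $P$ items outside $U$ contribute to the difference, each by at most $t+2$ in absolute value.
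\end{proof}

\begin{lemma}\label{lem:order}
The items can be renumbered so that
\[
  \Bigl|\sum_{a\in I}\zeta_a-|I|\,\bar\zeta\Bigr|\le\Delta
\]
for every set $I$ of at most $3K$ consecutive indices and each of the following vectors $\zeta$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the indicator of $\{a:\rho_{i\delta}(a)\le p\}$, for any $i$, $\delta$, and $p\le Q$;
\item the vector $z/(t+2)$, for any truncation $(t,z)$;
\item the indicator of the coin items;
\item the indicator of the items used by coins numbered $k$, for any $k\le D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $s=O(1)$, there are $Q^{O(1)}$ such vectors, all in $[-1,1]^Q$.
Use a uniformly random numbering.
By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, a given pair $(I,\zeta)$ fails with probability at most
$2\exp(-\Delta^2/(2|I|))\le2e^{-R/12}$.
As $\log Q=o(R)$, the union bound applies.
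\end{proof}

We fix this numbering.

\subsection{Construction of the Lots}

There are $m$ lots, of which $r|C|$ are attached to each class $C$ in a fixed order.
This attachment does not restrict who eventually receives a lot.
The parameters of the construction are
\[
  x\in\mathcal X=[X,RX]^m
  \qquad\text{and}\qquad
  y\in\mathcal Y=\Bigl\{y\in[K/2,2K]^m:\sum_jy_j=Q\Bigr\}.
\]
We call $x_j$ the \emph{level} of lot $j$.
The vector $y$ will be used to equalize the lengths.

Let $\ell_C$ be the average level of the lots of class $C$, and put $d_C=r|C|\ell_C/E_C$.
Then
\begin{equation}\label{eq:segment}
  4RX\le r\ell_C/2\le d_C\le r\ell_C\le D.
\end{equation}
For each class, divide an auxiliary interval of length $E_Cd_C$ in two ways.
Divide it into consecutive \emph{segments} of length $d_C$, one for each step in the order of the walk.
Divide it also into consecutive intervals of lengths $x_j$, one for each lot of the class.
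Identify each segment with $[0,d_C]$.
Let $J_{je}\subseteq[0,d_C]$ be the overlap of lot $j$ with the segment of step $e$, and let $x_{je}$ be its length.
Put $x_{je}=0$ if $j$ and $e$ belong to different classes.

\begin{definition}
Lot $j$ \emph{meets} step $e$ if $x_{je}>0$.
An agent is a \emph{fan} of lot $j$ if she is an endpoint of every step that $j$ meets.
\end{definition}

By~\eqref{eq:segment}, a lot meets one step or two consecutive steps.
Hence it has one or two fans, and they belong to its class.
The contents $B_j=B_j(x,y)$ of the lots are defined by three rules.

\paragraph{Rule 1: coins.}
Lot $j$ receives $\Coin_e(J_{je})$ for each step $e$ that it meets.
After this rule, exactly the remainders $V_a^d$ are left.
They depend on $x$ only through the $s$ numbers $d_C$.

\paragraph{Rule 2: shares.}
Divide $[0,Q]$ into consecutive intervals of lengths $y_1,\dots,y_m$.
If the $j$th interval intersects $[a-1,a]$ in $[a-1+\alpha,a-1+\alpha']$, the \emph{share} of lot $j$ in item $a$ is $W_{ja}=V_a^d\cap V_a[\alpha,\alpha']$.
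If they do not intersect, the share is empty.
Let $I_j$ be the set of items for which this intersection has positive length.
These items are consecutive, and $y_j\le|I_j|\le y_j+2\le3K$.

\paragraph{Rule 3: parcels.}
For $\delta\in\{0,\dots,D\}^s$, put $w_\delta=\clip(2-\|d-\delta\|_\infty)$.
At most $4^s$ of these weights are positive, and $w_\delta=1$ for $\delta=\lfloor d\rfloor$, the coordinatewise floor.
Define
\[
  f_{jea}=\max_{i,\delta}\ \clip\bigl(\beta m\,x_{je}w_\delta+1-\rho_{i\delta}(a)\bigr),
  \qquad
  F_{jea}=\max_{e'\le e}f_{je'a},
  \qquad F_{j0a}=0,
\]
where $i$ ranges over the endpoints of $e$.
From its share in item $a$, lot $j$ \emph{keeps} $W_{ja}\cap V_a[F_{jEa},1]$.
For each step $e$, it sends the \emph{parcel} $W_{ja}\cap V_a[F_{j,e-1,a},F_{jea}]$ to the step $e^*=\sigma(e,a)$.
The parcel is divided among the lots that meet $e^*$.
If $e^*$ belongs to class $C$ and $J_{ke^*}=[\alpha d_C,\alpha'd_C]$, then lot $k$ receives the intersection of the parcel with $V_a[\alpha,\alpha']$.

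\medskip
The lots $B_1,\dots,B_m$ partition the cake.
Every kept set and every received part of a parcel is the intersection of a remainder with a slice, and is therefore simple.
Each lot is a fixed Boolean combination of finitely many, possibly empty, slices $V_a[\alpha,\alpha']$ whose parameters $\alpha,\alpha'$ are continuous in $(x,y)$.
Consequently, $\lambda(B_j)$ and $u_i(B_j)$ are continuous on $\mathcal X\times\mathcal Y$.

Call an item $a\in I_j$ \emph{regular} for lot $j$ if the lot keeps exactly $V_a^{\lfloor d\rfloor}$ from it.

\begin{lemma}\label{lem:counts}
For all $(x,y)$ and every lot $j$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item All but $O(\beta x_j)$ items of $I_j$ are regular.
\item The lot receives parts of $o(X)$ parcels.
\item $Q\lambda(B_j)=y_j+O(RX)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $f_{jea}>0$, then $j$ meets $e$, and $\rho_{i\delta}(a)\le\lceil\beta mx_j\rceil$ for an endpoint $i$ of $e$ and some $\delta$ with $w_\delta>0$.
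There are $O(1)$ such pairs $(i,\delta)$.
By Lemma~\ref{lem:order}(i), each accounts for at most $3K\lceil\beta mx_j\rceil/Q+\Delta=O(\beta x_j)$ items of $I_j$, where we use $\Delta\le\beta x_j$.
Any other irregular item is the first or last item of $I_j$, or is used by a coin numbered $\lceil d_C\rceil$ for some class $C$.
Coins with a given number use at most $2n\Lambda$ items.
By Lemma~\ref{lem:order}(iv), only $O(\Delta)$ of these lie in $I_j$.
This proves (a).

Lot $j$ meets at most two steps, and these receive parcels from $O(\log Q)$ steps $e$.
Each such $e$ is met by at most $D/X+2=R^3+2$ lots.
By the first paragraph, each of these lots creates $O(\beta RX)$ nonempty parcels for $e$.
The total is $O(\beta R^4X\log Q)=O(X\log Q/R)=o(X)$, which proves (b).

For (c), measure length in units of $1/Q$.
The coins received have length at most $\Lambda x_j$.
By~\eqref{eq:coin-items} and Lemma~\ref{lem:order}(iii), the set $I_j$ contains $O(RX)$ coin items, so the shares have total length $y_j-O(RX)$.
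The parcels sent and received have total length $O(X)$.
\end{proof}

\subsection{The Comparison Principle}

\begin{lemma}\label{lem:comparison}
There is an absolute constant $H\ge2$, independent of $\gamma$, with the following property.
Suppose that all lots have length $1/m$.
If $i$ is a fan of lot $j$ and $x_j\ge Hx_k$, then $u_i(B_j)>u_i(B_k)$.
\end{lemma}

\begin{proof}
Put $\delta=\lfloor d\rfloor$ and $p=\lfloor\beta mx_j/2\rfloor$.
Then $1\le p\le mR^{15}\le P/2$, so there is a truncation $(t,z)$ for $(i,\delta,p)$.
Since all lengths equal $1/m$, Lemma~\ref{lem:counts}(c) gives $|I_l|=K+O(RX)$ for every lot $l$.
Using Lemma~\ref{lem:truncation}, Lemma~\ref{lem:order}(ii), and $RX\cdot R^{-6}=\Delta$, we obtain
\begin{equation}\label{eq:baseline}
  \sum_{a\in I_l}z_a=K\bar z+O\bigl((t+1)\Delta\bigr)\qquad\text{for every lot } l.
\end{equation}

\emph{Upper bound for $B_k$.}
The set kept from a regular item $a$ is worth $u_i(V_a^\delta)\le z_a$.
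The set kept from each of the $O(\beta x_k)$ irregular items is worth at most $2\le z_a+t+2$.
The lot receives parts of at most $x_k+4$ coins, each part worth at most $\Lambda$.
It also receives $o(X)$ parts of parcels, each worth at most $2$.
With~\eqref{eq:baseline} and $\Delta\le\beta x_k$, this gives
\begin{equation}\label{eq:upper}
  u_i(B_k)\le K\bar z+c_1(1+\beta t)\,x_k
\end{equation}
for an absolute constant $c_1>0$.

\emph{Lower bound for $B_j$.}
Some step $e$ has $x_{je}\ge x_j/2$, and $i$ is an endpoint of it.
Since $w_\delta=1$, we have $f_{jea}=1$ whenever $\rho_{i\delta}(a)\le p$.
From such an item the lot keeps nothing, which is worth $0=z_a+t$.
By Lemma~\ref{lem:order}(i) and $|I_j|\ge K/2$, the number of such items in $I_j$ is at least
\[
  \frac{|I_j|\,p}{Q}-\Delta\ge\frac{\beta x_j}{5}-\Delta.
\]
Every other item $a\in I_j$ has $z_a=u_i(V_a^\delta)$, and the lot keeps a simple subset of $V_a^\delta$.
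This subset is worth exactly $z_a$ if $a$ is regular, and at least $z_a-4$ in any case by~\eqref{eq:simple}.
Hence the kept sets are worth at least
\[
  \sum_{a\in I_j}z_a+t\Bigl(\frac{\beta x_j}{5}-\Delta\Bigr)-O(\beta x_j).
\]

Agent $i$ is an endpoint of every step that $j$ meets.
The lot receives at least $x_j-4$ whole coins of these steps, each worth at least $1$ to her.
It receives at most four partial coins, each worth at least $1-4\Lambda$ by~\eqref{eq:simple}.
Every parcel sent to these steps comes from an item that is safe for her.
So each of the $o(X)$ parts received is worth at least $-204$.
Adding these contributions and using~\eqref{eq:baseline}, $\Delta=\beta X$, and $\beta=o(1)$, we obtain
\begin{equation}\label{eq:lower}
  u_i(B_j)\ge K\bar z+(1+\beta t)\Bigl(\frac{x_j}{5}-c_2X\Bigr)
\end{equation}
for an absolute constant $c_2>0$.

Since $x_k\ge X$, inequalities~\eqref{eq:upper} and~\eqref{eq:lower} prove the lemma with $H=5(c_1+c_2)+2$.
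\end{proof}

\section{Cut Complexity for Envy-Freeness}\label{sec:main}

\subsection{A Threshold with Enough Fans}\label{sec:threshold}

We now fix
\[
  \gamma=\bigl\lceil(4\Lambda+1)(2+11\log_2H)\bigr\rceil.
\]
For $x\in\mathcal X$, let $\theta_i$ be the highest level of a lot of which $i$ is a fan.
Such a lot exists, because by~\eqref{eq:segment} every segment contains the whole interval of some lot.

The next lemma makes up for the factor $H$ lost in Lemma~\ref{lem:comparison}.
Only a few lots far above the average level of their class fit into one segment, so such lots have many different fans.
On the other hand, it takes many lots far below the average to fill a segment.

\begin{lemma}\label{lem:threshold}
For every $x\in\mathcal X$, there is $\tau\in(X,RX]$ such that
\[
  r\cdot|\{i:\theta_i\ge H\tau\}|\ \ge\ |\{j:x_j\ge\tau\}|.
\]
\end{lemma}

\begin{proof}
Put $g=2^\omega$, $G=g/36$, and $T=11\omega$.
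The choice of $\gamma$ gives $R\ge(g^2H^T)^{s+1}$.
There are only $s$ class averages $\ell_C$, so some interval $[Y,g^2H^TY]\subseteq[X,RX]$ has none of them in its interior.
Put $\tau_q=gH^qY$ for $q=0,\dots,T$.
These numbers lie in $(X,RX]$.
Every class is either \emph{low}, with $\ell_C\le\tau_0/g$, or \emph{high}, with $\ell_C\ge g\tau_T$.

Let $m'$ be the number of lots in high classes, so that high classes contain $m'/r$ agents.
Let $N_q^+$ count the lots of low classes with level at least $\tau_q$.
Let $N_q^-$ count the lots of high classes with level below $\tau_q$.
Then
\begin{equation}\label{eq:supply}
  |\{j:x_j\ge\tau_q\}|=m'-N_q^-+N_q^+.
\end{equation}

By~\eqref{eq:segment}, a step of a low class $C$ is met by at most $d_C/\tau_q+2\le3r/g$ lots of level at least $\tau_q$.
An agent of such a class is therefore a fan of at most $36r/g=r/G$ of these lots.
Every lot has a fan in its own class.
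Hence at least $GN_q^+/r$ agents of low classes have $\theta_i\ge\tau_q$.

Now let $i$ belong to a high class $C$ and satisfy $\theta_i<\tau_q$.
Choose a step with endpoint $i$.
She is a fan of every lot whose interval lies inside its segment, so these lots have levels below $\tau_q$.
By~\eqref{eq:segment}, their levels sum to at least $d_C-2RX\ge d_C/2\ge rg\tau_q/4$.
Thus there are at least $rg/4$ of them.
A lot has at most two fans, so there are at most $8N_q^-/(rg)\le N_q^-/(rG)$ such agents.
Combining the two counts gives
\begin{equation}\label{eq:fans}
  r\cdot|\{i:\theta_i\ge\tau_q\}|\ge m'-N_q^-/G+GN_q^+.
\end{equation}

Suppose that none of $\tau_0,\dots,\tau_{T-1}$ satisfies the lemma.
Comparing~\eqref{eq:fans} for $q+1$ with~\eqref{eq:supply} for $q$, we get
$GN_{q+1}^++N_q^-<N_q^++N_{q+1}^-/G$.
So every $q<T$ satisfies
\[
  GN_{q+1}^+<N_q^+\qquad\text{or}\qquad GN_q^-<N_{q+1}^-.
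\]
The sequence $N_q^+$ is nonincreasing, the sequence $N_q^-$ is nondecreasing, and both take values in $\{0,\dots,m\}$.
Each alternative can therefore occur at most $1+\log_Gm$ times.
For large $n$ we have $m\le n^2$ and $G\ge2^{\omega/2}$, so $\log_Gm\le4\omega$.
It follows that $11\omega=T\le2+8\omega$, a contradiction.
\end{proof}

\subsection{The Fixed Point and the Main Theorem}

\begin{lemma}\label{lem:fixed-point}
For some $(x,y)\in\mathcal X\times\mathcal Y$, all lots have length $1/m$, and they can be distributed so that every agent receives $r$ lots, each of maximum value to her among all $m$ lots.
\end{lemma}

\begin{proof}
Let $\Pi$ be the set of nonnegative $n\times m$ matrices with all row sums equal to $r$.
For $\pi\in\Pi$, call $\pi_j=\sum_i\pi_{ij}$ the \emph{demand} for lot $j$.
Map $(x,y,\pi)\in\mathcal X\times\mathcal Y\times\Pi$ to the set of all $(x',y',\pi')$ in the same polytope that maximize
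\[
  \sum_j(1-\pi_j)\,x_j'\;-\;\sum_j\lambda\bigl(B_j(x,y)\bigr)\,y_j'\;+\;\sum_{i,j}u_i\bigl(B_j(x,y)\bigr)\,\pi_{ij}'.
\]
This objective is linear, and its coefficients are continuous in $(x,y,\pi)$.
The correspondence therefore has nonempty convex values and a closed graph.
By Kakutani's theorem~\cite{Kakutani}, it has a fixed point $(x,y,\pi)$.
At this point, $\pi_{ij}>0$ only if lot $j$ has maximum value for agent $i$.

We first show that the lengths are equal.
Otherwise, there are lots with $Q\lambda(B_j)>K>Q\lambda(B_k)$.
Since $RX=o(K)$, Lemma~\ref{lem:counts}(c) gives $y_j>K/2$ and $y_k<2K$.
Moving a small amount from $y_j$ to $y_k$ would increase the objective, a contradiction.

Next we show that every demand equals $1$.
The demands sum to $m$, so otherwise some lot has demand below $1$.
By maximality, every lot with demand below $1$ has level $RX$, and every lot with demand above $1$ has level $X$.
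Take $\tau$ from Lemma~\ref{lem:threshold}, and put $Z=\{j:x_j\ge\tau\}$.
Then $Z$ contains a lot with demand below $1$ and no lot with demand above $1$.
Hence $\sum_{j\in Z}\pi_j<|Z|$.
On the other hand, by Lemma~\ref{lem:comparison}, an agent with $\theta_i\ge H\tau$ has no lot of maximum value outside $Z$.
Therefore
\[
  \sum_{j\in Z}\pi_j\ \ge\ r\cdot|\{i:\theta_i\ge H\tau\}|\ \ge\ |Z|,
\]
a contradiction.

Thus $\pi$ has row sums $r$ and column sums $1$.
Hall's theorem gives the required distribution.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property.
Let $n\ge2$, let $v_1,\dots,v_n$ be finite nonatomic signed Borel measures on $[0,1]$, and let $\mu$ be a nonatomic Borel probability measure on $[0,1]$.
Then there is a partition $(A_1,\dots,A_n)$ of $[0,1]$ with at most $n\cdot2^{c\sqrt{\log_2n}}$ cuts such that
\[
  \mu(A_i)=1/n\qquad\text{and}\qquad v_i(A_i)\ge v_i(A_k)\qquad\text{for all } i,k.
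\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, we may assume that $\mu=\lambda$ and that the densities are nonconstant polynomials.
Since $\gamma$ is now an absolute constant, the preceding lemmas hold for all $n\ge n_0$, where $n_0$ is absolute.

For $n\ge n_0$, let $A_i$ be the union of the $r$ lots given to agent $i$ by Lemma~\ref{lem:fixed-point}.
Then $\lambda(A_i)=r/m=1/n$, and
\[
  u_i(A_i)=r\max_ju_i(B_j)\ge u_i(A_k)\qquad\text{for all } k.
\]
As the lengths are equal, the same inequalities hold for $v_i$.

By Lemma~\ref{lem:counts}(b), lot $j$ is a union of at most $2|I_j|+\Lambda(x_j+4)+o(X)=O(K)$ slices of items.
Each slice adds at most two cuts to the at most $3Q-3$ cuts that define the items.
The total number of cuts is therefore
\[
  O(Q+mK)=O(nR^{29})=n\cdot2^{O(\sqrt{\log n})}.
\]

For $n<n_0$, we use Alon's theorem~\cite{Alon} that $k$ nonatomic probability measures can be split equally into $n$ bundles with $k(n-1)$ cuts.
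Add a multiple of $\lambda$ to each $v_i$ to make its density positive, normalize, and apply the theorem to these measures and $\lambda$.
This gives an equal-length envy-free allocation with fewer than $n^2$ cuts.
Increasing $c$ covers these finitely many values of $n$.
\end{proof}

\begin{corollary}\label{cor:exponent}
For every $n\ge2$, we have $2n-2\le\kef{n}\le n\cdot2^{c\sqrt{\log_2n}}$.
In particular, $\kef{n}=n^{1+o(1)}$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $\mu=\lambda$.
An envy-free allocation of the whole cake is proportional, so $\kef{n}\ge\kprop{n}=2n-2$ by~\cite{KRS}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For additive nonatomic valuations and every number of agents, equal-length envy-freeness needs at most a factor $2^{O(\sqrt{\log n})}$ more cuts than equal-length proportionality in the worst case.
The only fact about the distribution of primes used in the proof is Bertrand's postulate.

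The remaining factor comes from Lemma~\ref{lem:threshold}.
There, an expansion of order $g$ per round is weighed against the loss of a constant factor $H$ in each of $O(\log n/\log g)$ rounds.
It remains open whether $O(n)$ cuts always suffice, as asked in~\cite{BELS}, and whether $\kef{n}=2n-2$ for every $n$, as asked in~\cite{KRS}.

\end{document}
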